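\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ep}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\SBG}{S_{\mathrm{BG}}}
\newcommand{\db}{\,\frac{d\be}{\be}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Li}{Li}
\renewcommand\leq\leqslant
\renewcommand\geq\geqslant

\begin{document}
\title[Classification of regular group entropies]{Classification of regular group entropies\\ by weighted Clausius integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

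\begin{abstract}
A group entropy is a function of a finite probability distribution that satisfies the first three Shannon--Khinchin axioms and whose value on a pair of independent systems is determined by its values on each of them. We classify these entropies under two regularity conditions: the entropy does not saturate, and it responds to the addition of an unlikely state at a dimension-free H\"older rate. No functional form, concavity or monotonicity under majorization is assumed. We prove that every such entropy is an increasing function of Clausius's integral $\int\delta Q/T$, taken with a weight between $0$ and $1$ and including the residual entropy. The weight is unique, and we determine exactly which weights occur. Boltzmann--Gibbs corresponds to a step function, and R\'enyi and Tsallis to a linear ramp.

Using an entropy that counts complex zeros of the partition function, we also show that the conclusion fails if the H\"older exponent is allowed to depend on the effective size of the system.
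\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Shannon and Khinchin~\cite{Shannon,Khinchin} showed that four axioms single out the Boltzmann--Gibbs entropy $\SBG(p)=-\sum_i p_i\ln p_i$. The entropies of R\'enyi~\cite{Renyi} and Tsallis~\cite{Tsallis} keep three of these axioms and replace the fourth by a rule for independent systems. Tempesta~\cite{T1,T2} took the mere existence of such a rule as an axiom, and called the resulting functions group entropies. They have since been proposed as a basis for the thermodynamics of systems whose number of states does not grow exponentially (see~\cite{JJT} and the references therein).

Let us recall the definitions. We denote by $\cP_W$ the simplex of probability distributions on $W$ states, by $u_W$ the uniform distribution, and by $\cP$ the union of all these simplices. An {\em entropy} is a function $S:\cP\to[0,\infty)$ that is invariant under permutations, vanishes at~$u_1$ and is not identically zero. It is a {\em group entropy} if
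\begin{itemize}
\item[(SK1)] $S$ is continuous on each $\cP_W$,
\item[(SK2)] $S(p_1,\dots,p_W,0)=S(p_1,\dots,p_W)$,
\item[(SK3)] $S(p)\leq S(u_W)$ for all $p\in\cP_W$,
\end{itemize}
and it is {\em composable}. This means that for some function $\Phi$ and all $p,q\in\cP$,
\begin{equation}\label{composable}
S(p\otimes q)=\Phi(S(p),S(q))\,,\qquad (p\otimes q)_{ij}:=p_iq_j\,.
\end{equation}

The problem that we study is that of finding all the group entropies. The question of the most general composable entropy was raised by Enciso and Tempesta~\cite{ET}, who answered it for two functional forms. Under differentiability assumptions, they proved that a composable entropy $\sum_i f(p_i)$ is a multiple of a Tsallis entropy, and that a composable entropy $g(\sum_i h(p_i))$ is a function of a R\'enyi entropy. Bom and Bessa~\cite{BB} have recently treated continuous functions~$f$ whose trace is unbounded above.

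The closest result that does not prescribe a functional form replaces (SK3) by the stronger axiom of Schur concavity, that is, monotonicity under doubly stochastic maps. By a theorem of Mu, Pomatto, Strack and Tamuz~\cite{MPST}, combined with~\cite{GT}, every additive Schur-concave entropy satisfying~(SK2) is a mixture of R\'enyi entropies; see~\cite[Proposition~II.4]{RHT}. Its proof rests on the majorization order and does not apply under~(SK3) alone. For sums of independent real random variables, a classification of continuous additive functionals with no monotonicity assumption was given by Mattner~\cite{Mattner}.

We shall keep the original axioms and add two regularity conditions. The first is that $S$ is {\em nonsaturating}:
\begin{equation}\label{nonsat}
S(p\otimes p)\neq S(p)\qquad\text{whenever }S(p)>0\,.
\end{equation}
This excludes truncations like $\min(\SBG,1)$, and it holds whenever $\Phi$ is strictly increasing in each variable, as in~\cite{JJT}. The second is a quantitative form of~(SK2). Let
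\[
p\oplus\ep:=\big((1-\ep)p_1,\dots,(1-\ep)p_W,\ep\big)
\]
be the result of adding a state of probability $\ep\in[0,1]$. We say that $S$ is {\em H\"older expansible} if there is an exponent $a\in(0,1)$ and, for each~$M$, a constant~$K$ such that
\begin{equation}\label{Holder}
|S(p\oplus\ep)-S(p)|\leq K\ep^a\qquad\text{for all $\ep$ and all $p\in\cP$ with }\sum_ip_i^a\leq M\,.
\end{equation}
The exponent can be as small as one wishes. The constant can grow arbitrarily fast with the effective size~$M$ of the system, but it does not depend on~$W$. For instance, \eqref{Holder} holds for any function $\Psi(\sum_if_1(p_i),\dots,\sum_if_k(p_i))$ where the $f_j$ are H\"older continuous on $[0,1]$ and vanish at~$0$, and $\Psi$ is Lipschitz on bounded sets. A group entropy satisfying~\eqref{nonsat} and~\eqref{Holder} will be called {\em regular}.

Our classification is stated in thermodynamic terms. Any $p\in\cP$ is the Gibbs state, at temperature~$1$, of the system with energy levels $E_i:=\ln(p_{\max}/p_i)\geq0$, where states of probability zero are discarded. At inverse temperature $\be=1/T$, the partition function and the heat capacity of this system are
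\[
Z_p(\be):=\sum_ie^{-\be E_i}\,,\qquad C_p(\be):=\be^2\,(\ln Z_p)''(\be)\geq0\,.
\]
Its residual entropy at zero temperature is $\ln m_p$, where $m_p$ is the number of states of maximal probability. Given a measurable function $w:(0,\infty)\to[0,1]$, we define the {\em weighted Clausius integral}
\begin{equation}\label{Sw}
S_w(p):=\ln m_p+\int_0^\infty w(\be)\,C_p(\be)\db\,.
\end{equation}
The last term is $\int w\,\delta Q/T$, with $\delta Q=C_p\,dT$. We call the weight $w$ {\em admissible} if it vanishes on some interval $(0,b)$ and tends to~$1$ on average at infinity:
\begin{equation}\label{adm}
\lim_{B\to\infty}\int_B^{2B}(1-w(\be))\db=0\,.
\end{equation}
By a {\em scale} we mean a continuous, strictly increasing function $G:[0,\infty)\to[0,\infty)$ with $G(0)=0$. It need not be onto.

\begin{theorem}\label{T.main}
Let $S$ be a nonsaturating, H\"older expansible group entropy. Then there are a scale~$G$ and an admissible weight~$w$ such that
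\[
S(p)=G(S_w(p))\qquad\text{for all }p\in\cP\,.
\]
The scale is unique, the weight is unique up to null sets, and the composition law is $\Phi(x,y)=G(G^{-1}(x)+G^{-1}(y))$.

Conversely, for every scale~$G$ and every admissible weight~$w$, the function $G\circ S_w$ is a nonsaturating group entropy. It is H\"older expansible if $G$ is locally Lipschitz.
\end{theorem}

The Boltzmann--Gibbs entropy is obtained when $w$ is the indicator function of the temperatures $T\leq1$, in which case \eqref{Sw} is the usual calorimetric formula. For the R\'enyi entropy of order~$\al>0$, the step is replaced by a ramp, linear in~$T$, between the temperatures $1$ and~$1/\al$. The Tsallis entropy of order~$\al$ has the same weight, with the scale $G(x)=(e^{(1-\al)x}-1)/(1-\al)$. A general admissible weight need not be continuous or monotone, and we shall see that the regular group entropies go well beyond the increasing functions of mixtures of R\'enyi entropies.

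Composability is motivated in~\cite{ET} by the wish that an entropy be a macroscopic quantity. For regular group entropies, Theorem~\ref{T.main} gives this a literal meaning: they are all computed from the heat capacity and the residual entropy.

Our second result shows that the representation does not follow from the other axioms, and that it is essential that the exponent in~\eqref{Holder} be independent of~$M$.

\begin{theorem}\label{T.main2}
There are an additive group entropy~$\tS$ and a number $a\in(0,1)$ with the following properties. For each~$M$ there are $K,\theta>0$ such that
\[
|\tS(p\oplus\ep)-\tS(p)|\leq K\ep^\theta\qquad\text{for all $\ep$ and all $p\in\cP$ with }\sum_ip_i^a\leq M\,.
\]
However, $\tS$ is not of the form $G\circ S_w$ for any scale~$G$ and any measurable function $w:(0,\infty)\to[0,1]$.
\end{theorem}

We close the Introduction with an outline of the proofs. When the energies are commensurable, the partition function is a polynomial with integer coefficients, and the entropy becomes an additive function of this polynomial after a change of scale. The proof of Theorem~\ref{T.main} then rests on three ideas. The first is to extend this function to real polynomials, so that it can be written as a sum of contributions $h(z)$ of their reciprocal zeros. The second is that a perturbation of size~$\ep^n$ splits a zero of order~$n$ into a polygon of radius~$\ep$; with~\eqref{Holder}, this forces $h$ to be harmonic. The third is to test the inequalities $0\leq S(p)\leq S(u_W)$ on polynomials whose zeros fill a circular arc, which produces a Nevanlinna function whose boundary density gives the weight. These ideas make up the lemma of Section~\ref{S.lemma}. Theorems~\ref{T.main} and~\ref{T.main2} are proved in Sections~\ref{S.proof} and~\ref{S.proof2}, and some consequences are presented in Section~\ref{S.remarks}.

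\section{A lemma on additive functions of power series}
\label{S.lemma}

To motivate the result of this section, suppose that $m_p=1$ and that the energies of~$p$ are integer multiples of some $\la>0$. Then $Z_p(\be)=P(e^{-\la\be})$, where $P$ is a polynomial with nonnegative integer coefficients and $P(0)=1$. The number of states is~$P(1)$. Composing two systems amounts to multiplying their polynomials, and adding a state amounts to adding a monomial.

Let us fix $r\in(0,1)$. We denote by~$\cA$ the Banach algebra of real power series $\sum_kc_kt^k$ with finite norm $\sum_k|c_k|r^k$, and by $\cA_0$ the subspace of series without constant term. Let $\cN\subset\cA$ be the closed set of series with nonnegative integer coefficients and constant term~$1$.

\begin{lemma}\label{L.key}
Let $\Sigma:\cN\to[0,\infty]$ be a continuous function such that:
\begin{enumerate}
\item[(i)] $\Sigma(PQ)=\Sigma(P)+\Sigma(Q)$;
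\item[(ii)] $\Sigma(P)\leq\ln P(1)$ whenever $P$ is a polynomial;
\item[(iii)] if $\Sigma(P_0)<\infty$, then $\Sigma(P)=\Sigma(P_0)+O(\|P-P_0\|)$ as $P\to P_0$.
\end{enumerate}
Then there is a measurable function~$\kappa$ with $0\leq\kappa(y)\leq\ln y$ such that, for every polynomial $P\in\cN$,
\begin{equation}\label{keyformula}
\Sigma(P)=\int_{1/r}^\infty\kappa(y)\,\Big(y\frac{d}{dy}\Big)^2\ln P(1/y)\,\frac{dy}y\,.
\end{equation}
\end{lemma}

\begin{proof}
We divide the proof into six steps.

\subsubsection*{Step 1: $\Sigma$ is linear in the logarithm of a zero-free factor}

Set
\[
f(n):=\Sigma\big((1-t^n)^{-1}\big)\,.
\]
Since $\Sigma(1)=0$ by~(ii), condition~(iii) gives $f(n)=O(r^n)$ as $n\to\infty$. The identity $f(n)=\Sigma(1+t^n)+f(2n)$ then shows that every $f(n)$ is finite. With $\mu$ the M\"obius function, the formula
\[
\ell(t^n):=\sum_{j=1}^\infty\frac{\mu(j)}j\,f(nj)=O(r^n)
\]
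defines a bounded linear functional on~$\cA_0$. By M\"obius inversion, $\ell(-\ln(1-t^n))=f(n)$. We claim that
\begin{equation}\label{units}
\Sigma(P)=\Sigma(Q)+\ell(g)\qquad\text{if }P,Q\in\cN\,,\ g\in\cA_0\ \text{ and }\ P=Qe^g\,.
\end{equation}

Indeed, $e^g=P/Q$ has integer coefficients, so there are integers~$m_n$ such that $e^g=\prod_n(1-t^n)^{-m_n}$ as formal series. Writing $g=\sum_kg_kt^k$ and taking logarithms, one finds $m_n=\sum_{j|n}\mu(j)\,g_{n/j}/j$. Hence
\[
\sum_n|m_n|r^n\leq\frac{\|g\|}{1-r}\,.
\]
Let $m_n^\pm$ be the positive and negative parts of~$m_n$. The products $V_\pm:=\prod_n(1-t^n)^{-m_n^\pm}$ converge in~$\cN$, and $\Sigma(V_\pm)=\sum_nm_n^\pm f(n)<\infty$ by continuity. As $PV_-=QV_+$ and $\ell(g)=\sum_nm_nf(n)$, this proves~\eqref{units}.

\subsubsection*{Step 2: $\Sigma$ is a sum over the zeros}

We shall use the following {\em rounding procedure}, of a kind that is familiar in the theory of arithmetic power series~\cite{Harbater}. Let $B\in\cA$ have nonnegative coefficients and $B(0)=1$, and suppose that its coefficients of degree less than some $N\geq1$ are integers. Then there is a series
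\begin{equation}\label{rounding}
g=\sum_{k\geq N}g_kt^k\,,\qquad 1\leq g_k<2\,,
\end{equation}
such that $Be^g\in\cN$. To see this, choose $g_N,g_{N+1},\dots$ in turn. Multiplication by $e^{g_kt^k}$ leaves the coefficients of degree less than~$k$ unchanged, adds $g_k$ to that of degree~$k$, and keeps all of them nonnegative.

Let $\Omega:=\CC\setminus[0,\infty)$, and let $\cR$ be the set of real polynomials of the form $F=\prod_j(1-z_jt)$ with $z_j\in\Omega$. These are the real polynomials with $F(0)=1$ and no zeros in $[0,\infty)$. For $z\in\Omega$ we put
\[
F_z(t):=(1-zt)(1-\bar zt)\,.
\]
The next observation is a variant of a classical theorem of Poincar\'e and P\'olya. For $L>0$, the coefficient of $t^k$ in $F_ze^{Lt}$ is
\[
\frac{L^k}{k!}\Big(F_z(x)-\frac{|z|^2x}{L}\Big)\,,\qquad x:=\frac kL\,.
\]
Since $F_z(x)\geq2(|z|-\re z)\,x$, all these coefficients are nonnegative when $L$ is large, locally uniformly in $z\in\Omega$.

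Every $F\in\cR$ is a product of polynomials~$F_z$ and of factors $1+xt$ with $x>0$. Thus $Fe^{Lt}$ has nonnegative coefficients for large~$L$, and after rounding we obtain some $g\in\cA_0$ with $Fe^g\in\cN$. We define
\begin{equation}\label{extension}
\Sigma(F):=\Sigma(Fe^g)-\ell(g)\in(-\infty,\infty]\,.
\end{equation}
By~\eqref{units}, this does not depend on the choice of~$g$. It agrees with the original function on the polynomials of~$\cN$ and it satisfies~(i). Setting $h(z):=\Sigma(F_z)$ and using that $F^2=\prod_jF_{z_j}$, we get
\begin{equation}\label{sumzeros}
\Sigma(F)=\frac12\sum_jh(z_j)\,.
\end{equation}

\subsubsection*{Step 3: The effect of splitting a multiple zero}

Fix $z_0\in\Omega$ and define $R$ and $\theta\in(0,1)$ by
\[
R:=2|z_0|+2/r\,,\qquad R^{-\theta}=r\,.
\]
We shall prove that $h:\Omega\to(-\infty,\infty]$ is continuous at~$z_0$ and that, if $h(z_0)<\infty$, then for each fixed $n\geq1$
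\begin{equation}\label{polygon}
\sum_{j=1}^nh(z_0+\ep\, e^{2\pi ij/n})-n\,h(z_0)=O(|\ep|^{n\theta})\qquad\text{as }\ep\to0\text{ in }\CC\,.
\end{equation}
The point is that $\theta$ does not depend on~$n$.

Consider the real polynomial
\[
F^{\ep}:=\prod_{j=1}^nF_{z_0+\ep e^{2\pi ij/n}}=\big[(1-z_0t)^n-\ep^nt^n\big]\big[(1-\bar z_0t)^n-\bar\ep^{\,n}t^n\big]\,.
\]
Choose $L$ so that $B_\ep:=F^\ep e^{Lt}$ has nonnegative coefficients for all small~$\ep$. Rounding $B_0$ with $N=1$ gives a series $P_0=B_0e^{g^0}\in\cN$.

For $|t|\leq1/R$ one has $|t/(1-z_0t)|\leq1$, and likewise with~$\bar z_0$. Hence, for $|\ep|\leq\frac12$, the function $\ln(F^0/F^\ep)=\sum_{k\geq1}d_kt^k$ is holomorphic and bounded by $4|\ep|^n$ on this disk. Its coefficients are real and satisfy $|d_k|\leq4|\ep|^nR^k$. For small $\ep\neq0$, let $N$ be the largest integer with $4|\ep|^nR^N\leq1$. Then $|d_k|\leq R^{k-N}\leq1$ for $k<N$, so the polynomial
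\[
\tilde g:=\sum_{1\leq k<N}(g^0_k+d_k)\,t^k
\]
has nonnegative coefficients. The series $B_\ep e^{\tilde g}$ therefore has nonnegative coefficients too, and it agrees with~$P_0$ in degrees less than~$N$. Rounding it from degree~$N$ on, we obtain $P_\ep=B_\ep e^{g^\ep}\in\cN$. Since $Rr\geq2$,
\[
\|g^\ep-g^0\|\leq\sum_{k<N}R^{k-N}r^k+\sum_{k\geq N}r^k=O(r^N)=O(|\ep|^{n\theta})\,.
\]
As $\|B_\ep-B_0\|=O(|\ep|^n)$, it follows that $\|P_\ep-P_0\|=O(|\ep|^{n\theta})$. By~\eqref{extension},
\[
\sum_{j=1}^nh(z_0+\ep\, e^{2\pi ij/n})=\Sigma(P_\ep)-\ell(Lt+g^\ep)\,,
\]
and this also holds for $\ep=0$. The continuity of~$h$ follows from that of~$\Sigma$ by taking $n=1$, and \eqref{polygon} follows from~(iii).

\subsubsection*{Step 4: The bounds on $\Sigma$ hold for real coefficients}

Let $F$ be a polynomial with nonnegative real coefficients and $F(0)=1$. We claim that
\begin{equation}\label{bounds}
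0\leq\Sigma(F)\leq\ln F(1)\,.
\end{equation}
For large~$n$, round $F^n$ to a series $B=F^ne^g\in\cN$. By~\eqref{rounding}, $B$ is holomorphic in the unit disk and $|g(t)|\leq2/(1-|t|)$. Let $P_n$ be the truncation of~$B$ to the degrees less than $N:=\lceil n^{3/2}\rceil$. For $0<\rho<1$,
\[
P_n(1)\leq\rho^{-N}B(\rho)\leq\rho^{-N}F(1)^n\,e^{2/(1-\rho)}\,.
\]
Taking $\rho=1-N^{-1/2}$ and using~(ii), we find
\[
0\leq\Sigma(P_n)\leq n\ln F(1)+o(n)\,.
\]
It thus suffices to show that $\Sigma(P_n)/n\to\Sigma(F)$.

Fix $r<r_1<r_2<1$ so that $F$ has no zeros on the circle $|t|=r_1$. On the disk $|t|\leq r_1$, for large~$n$ and some $c>0$,
\[
|P_n-B|\leq(r_1/r_2)^NB(r_2)\leq e^{-cn^{3/2}}\,.
\]
On any compact subset of this disk that avoids the zeros of~$F$ one has $|B|\geq e^{-O(n)}$, so $P_n/B\to1$ uniformly there. By Rouch\'e's theorem, the zeros of~$P_n$ in the disk can be matched with those of~$F^n$, with multiplicity, so that the largest distance between matched zeros tends to~$0$.

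Let $F_n^*\in\cR$ be the polynomial whose zeros are those of~$P_n$ inside the disk and those of~$F^n$ outside it. By~\eqref{sumzeros} and the continuity of~$h$,
\[
\Sigma(F_n^*)/n\to\Sigma(F)\qquad\text{in }(-\infty,\infty]\,.
\]
Moreover $P_n=F_n^*e^{g^*}$, where $g^*\in\cA_0$ is holomorphic in a neighborhood of the disk. Uniformly on $|t|=r_1$,
\[
\re g^*=\ln|P_n/B|+\re g+\ln|F^n/F_n^*|=o(n)\,.
\]
The coefficients of $g^*$ satisfy $|g_k^*|\leq2r_1^{-k}\max_{|t|=r_1}|\re g^*|$, so $\|g^*\|=o(n)$. Hence $\Sigma(P_n)=\Sigma(F_n^*)+o(n)$ by~\eqref{extension}, and \eqref{bounds} is proved.

We shall apply~\eqref{bounds} to the polynomials
\begin{equation}\label{Gauss}
\prod_{j=1}^n\big(1+x\,e^{i(2j-n-1)\ga}\,t\big)=\sum_{k=0}^n(xt)^k\prod_{j=1}^k\frac{\sin((n-j+1)\ga)}{\sin(j\ga)}\,,
\end{equation}
where $x>0$ and $0<\ga<\pi/n$. This identity is Gauss's $q$-binomial formula with $q=e^{2i\ga}$, and the polynomials are known from the work of Suffridge~\cite{Suffridge}. Their coefficients are positive. Every point $z=-xe^{i\tau}$ of~$\Omega$, with $|\tau|<\pi$, is a reciprocal zero of one of them: take $n=1$ if $\tau=0$, and otherwise $\ga=|\tau|/(n-1)$ with $n$ large. Since $h>-\infty$, it follows from~\eqref{sumzeros} and~\eqref{bounds} that $h$ is finite everywhere.

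\subsubsection*{Step 5: The function $h$ is harmonic}

We use Blaschke's classical argument. Let $D\subset\Omega$ be a closed disk, and let $v$ be the harmonic function in~$D$ with the same boundary values as~$h$. For $\eta>0$ and either sign, set
\[
H(z):=\pm(h(z)-v(z))+\eta|z|^2\,.
\]
Given an interior point~$z_0$, take $n\geq3$ with $n\theta>2$. As $v$ is the real part of a power series, it satisfies~\eqref{polygon} with error $O(|\ep|^n)$. Therefore
\[
\sum_{j=1}^nH(z_0+\ep\, e^{2\pi ij/n})-n\,H(z_0)=n\eta|\ep|^2+o(|\ep|^2)\,,
\]
so $H$ does not have a maximum at~$z_0$. Its maximum is then attained on~$\partial D$, and letting $\eta\to0$ we conclude that $h=v$. Hence $h$ is harmonic in~$\Omega$.

If $z\in\Omega$ and $|z|<1/r$, then $\ln F_z\in\cA_0$, and~\eqref{extension} gives
\[
h(z)=\ell(\ln F_z)=2\re\phi(z)\,,\qquad\phi(z):=-\sum_{k=1}^\infty\frac{\ell(t^k)}k\,z^k\,.
\]
The series converges in the whole disk $|z|<1/r$. Thus $h$ extends to a harmonic function on the simply connected domain $\CC\setminus[1/r,\infty)$, and $\phi$ continues analytically to this domain with $h=2\re\phi$ and $\phi(\bar z)=\overline{\phi(z)}$. Equation~\eqref{sumzeros} becomes
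\begin{equation}\label{sumphi}
\Sigma(F)=\sum_j\phi(z_j)\,.
\end{equation}

\subsubsection*{Step 6: The integral representation}

Fix $x>0$ and $0<\tau_0<\pi$, and apply~\eqref{bounds} and~\eqref{sumphi} to the polynomial~\eqref{Gauss} with $\ga=\tau_0/n$. Multiplying by $2\tau_0/n$ we obtain Riemann sums, and as $n\to\infty$ we arrive at
\begin{equation}\label{arcs}
0\leq\int_{-\tau_0}^{\tau_0}\phi(-xe^{i\tau})\,d\tau\leq\int_{-\tau_0}^{\tau_0}\ln(1+xe^{i\tau})\,d\tau\,.
\end{equation}
Consider the function $\psi(z):=-\int_0^z\phi(\zeta)\,d\zeta/\zeta$, which is holomorphic in $\CC\setminus[1/r,\infty)$, and the dilogarithm
\begin{equation}\label{dilog}
\Li_2(z):=-\int_0^z\ln(1-\zeta)\,\frac{d\zeta}\zeta=\int_1^\infty\Big(\frac1{y-z}-\frac1y\Big)\ln y\,dy\,.
\end{equation}
The integrals in~\eqref{arcs} are $2\im\psi(z)$ and $2\im\Li_2(z)$, where $z=-xe^{-i\tau_0}$ is an arbitrary point of the upper half-plane. Hence both $\psi$ and $\Li_2-\psi$ have nonnegative imaginary part there.

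By Nevanlinna's theorem~\cite[Chapter~II]{Donoghue}, a holomorphic function with nonnegative imaginary part in the upper half-plane can be written in a unique way as
\[
c_0+c_1z+\int_\RR\Big(\frac1{y-z}-\frac y{1+y^2}\Big)\,d\nu(y)\,,
\]
with $c_0\in\RR$, $c_1\geq0$ and $\nu$ a nonnegative measure. Furthermore, $\nu$ vanishes on any open interval across which the function continues analytically with real values. The data $(c_1,\nu)$ of $\psi$ and of $\Li_2-\psi$ must add up to those of~$\Li_2$, which can be read off from~\eqref{dilog}. So for~$\psi$ we have $c_1=0$ and $d\nu=\kappa(y)\,dy$, where $\kappa$ vanishes for $y<1/r$ and $0\leq\kappa(y)\leq\ln y$ for $y\geq1/r$. Since $\psi(0)=0$,
\[
\psi(z)=\int_{1/r}^\infty\Big(\frac1{y-z}-\frac1y\Big)\kappa(y)\,dy\,.
\]
Consequently,
\[
\phi(z)=-z\psi'(z)=-\int_{1/r}^\infty\frac{z\,\kappa(y)}{(y-z)^2}\,dy=\int_{1/r}^\infty\kappa(y)\,\Big(y\frac d{dy}\Big)^2\ln\Big(1-\frac zy\Big)\,\frac{dy}y\,.
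\]
Summing over the reciprocal zeros of~$P$ and using~\eqref{sumphi}, we obtain~\eqref{keyformula}.
\end{proof}

\section{Proof of Theorem~\ref{T.main}}
\label{S.proof}

The proof consists of five steps. We begin with the converse statement, because it is used in the proof of the direct one.

We write $\langle\cdot\rangle$ for the average in the Gibbs state $e^{-\be E_i}/Z_p(\be)$. The Boltzmann--Gibbs entropy of this state is
\[
\sigma_p(\be):=\ln Z_p(\be)+\be\langle E\rangle\,.
\]
One has $\sigma_p'(\be)=-C_p(\be)/\be$ and $\sigma_p(\infty)=\ln m_p$. Hence, for $p\in\cP_W$ and $b\geq0$,
\begin{equation}\label{sigma}
\ln m_p+\int_b^\infty C_p(\be)\db=\sigma_p(b)\leq\ln W\,.
\end{equation}

\subsubsection*{Step 1: An admissible weight defines a regular group entropy}

Let $w$ be an admissible weight that vanishes on $(0,b)$. The function $S_w$ is nonnegative, symmetric and satisfies~(SK2). It is additive because $Z_{p\otimes q}=Z_pZ_q$ and $m_{p\otimes q}=m_pm_q$. Since $S_w(u_W)=\ln W$, axiom~(SK3) follows from~\eqref{sigma}.

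To prove~(SK1), we use~\eqref{sigma} to write
\[
S_w(p)=\sigma_p(b)-\int_b^\infty(1-w)\,C_p\db\,.
\]
Both $\sigma_p(\be)$ and $C_p(\be)$ are continuous on $\cP_W\times(0,\infty)$, so we only need to show that the tail of the integral is small uniformly in $p\in\cP_W$. As $Z_p\geq1$, we have $C_p(\be)\leq\sum_i(\be E_i)^2e^{-\be E_i}$. Splitting $[B,\infty)$ into dyadic intervals then gives
\[
\int_B^\infty(1-w)\,C_p\db\leq K_0W\sup_{B'\geq B}\int_{B'}^{2B'}(1-w)\db\,,
\]
where
\[
K_0:=\sup_{x>0}\,\sum_{j\in\mathbb Z}\,\max_{2^jx\leq y\leq2^{j+1}x}y^2e^{-y}<\infty\,.
\]
By~\eqref{adm}, the bound tends to zero as $B\to\infty$.

Let us now prove~\eqref{Holder} for any positive $a<\min(b,1)$. The letter $K$ will denote constants depending only on $a$, $b$ and~$M$. If $\sum_ip_i^a\leq M$, then $1\leq Mp_{\max}^{1-a}$, so $p_{\max}\geq1/K$ and $Z_p(a)\leq K$. It follows that
\begin{equation}\label{Mbounds}
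\sup_{\be\geq b}\,\langle E^2\rangle\leq K\,,\qquad S_w(p)\leq\sigma_p(b)\leq K\,.
\end{equation}
The same holds for $p\oplus\ep$, with $M+1$ in place of~$M$, so it is enough to consider $\ep>0$ small in terms of~$M$. The distribution $p\oplus\ep$ then has the energy levels of~$p$ and one more,
\begin{equation}\label{newlevel}
E_*=\ln\frac{(1-\ep)\,p_{\max}}\ep\geq1\,,\qquad e^{-E_*}\leq K\ep\,.
\end{equation}
Thus $m_p$ does not change, and $\ln Z_p$ increases by $\ln(1+v)$, with $v:=e^{-\be E_*}/Z_p(\be)$. Since $(\ln v)'=\langle E\rangle-E_*$ and $(\ln v)''=\langle E\rangle^2-\langle E^2\rangle$,
\[
|(\ln(1+v))''|\leq v\,\big(|(\ln v)''|+|(\ln v)'|^2\big)\leq e^{-\be E_*}\big(E_*^2+\langle E^2\rangle\big)\,.
\]
Therefore
\[
|S_w(p\oplus\ep)-S_w(p)|\leq(E_*^2+K)\int_b^\infty\be\,e^{-\be E_*}\,d\be\leq Ke^{-aE_*}\leq K\ep^a\,.
\]

It is now clear that $G\circ S_w$ is a nonsaturating group entropy for any scale~$G$. By~\eqref{Mbounds}, it inherits~\eqref{Holder} from~$S_w$ when $G$ is locally Lipschitz.

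\subsubsection*{Step 2: The composition law is addition in a suitable scale}

Let $S$ be a nonsaturating group entropy, and set $s_W:=S(u_W)$. By (SK1)--(SK3), the sequence $s_W$ is nondecreasing and $S(\cP_W)=[0,s_W]$. For large~$W$ we have $s_W>0$, and then $s_{W^2}>s_W$ by~\eqref{nonsat}. The range of~$S$ is thus an interval $I=[0,s_\infty)$, with $s_\infty\leq\infty$.

By~\eqref{composable}, $x*y:=\Phi(x,y)$ is a commutative and associative operation on~$I$ with unit~$0$. It is also continuous. Indeed, $S\times S:\cP_W\times\cP_W\to[0,s_W]^2$ is a continuous surjection between compact spaces, hence a quotient map, and its composition with~$\Phi$ is continuous by~(SK1).

Let us show that the operation is strictly increasing. The function $x*x-x$ does not vanish for $x>0$ and is positive at~$s_W$ for large~$W$, so it is positive for all $x>0$. The iterated squares of any $x>0$ therefore increase, and they tend to~$s_\infty$ because a smaller limit would violate~\eqref{nonsat}. By the intermediate value theorem, every $z\in[x,s_\infty)$ is then of the form $x*z'$.

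Suppose that $x*y=x$ with $y>0$. Then $z*y=z$ for all $z\geq x$. Choosing for~$z$ a large iterated square of~$y$ we get $z*z=z$, which is impossible. For fixed $x>0$, the function $y\mapsto x*y-x$ thus has no zeros in $(0,s_\infty)$, and it is positive at $y=x$. Hence $x*y>x$ for all $x\in I$ and $y>0$, the case $x=0$ being trivial. Finally, if $z>x$ we can write $z=x*z'$ with $z'>0$, and so $z*y=(x*y)*z'>x*y$.

Acz\'el's theorem (\cite[Section~6.2]{Aczel}, \cite{CP}) states that a continuous, associative, strictly increasing operation on an interval is transformed into addition by a continuous, strictly increasing real function. In our case the image of this function is an interval that starts at~$0$ and is closed under addition, so it is $[0,\infty)$. Its inverse is a scale~$G$, and
\[
S_0:=G^{-1}\circ S
\]
is an additive group entropy with range $[0,\infty)$. Since $S_0(u_W)$ is nondecreasing in~$W$, comparing the powers of~$W$ with those of~$2$ shows that it is a positive multiple of $\ln W$. We normalize $G$ so that $S_0(u_W)=\ln W$.

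\subsubsection*{Step 3: The formula holds for commensurable energies}

Assume from now on that $S$ also satisfies~\eqref{Holder}. Fix $\la>0$ and use the notation of Section~\ref{S.lemma} with $r:=e^{-a\la}$. For a polynomial $P\in\cN$, let $p_P$ be the distribution with $P(1)$ states and partition function $P(e^{-\la\be})$, and set
\[
\Sigma(P):=S_0(p_P)\,.
\]
This function is nonnegative and satisfies conditions~(i) and~(ii) of Lemma~\ref{L.key} on polynomials.

We claim that, for each $c\geq0$, the function $P\mapsto G(\Sigma(P)+c)$ is Lipschitz on bounded sets of polynomials. To see this, take $q\in\cP_W$ with $S_0(q)=c$, so that $G(\Sigma(P)+c)=S(p_P\otimes q)$. The distribution $p_P\otimes q$ is obtained by normalizing a list of numbers $e^{-\la k}q_j$ whose sum is at least~$1$. Passing from $P$ to $P+t^k$, with $k\geq1$, appends $W$ numbers to this list. If we append them one at a time, each step is of the form $p\mapsto p\oplus\ep$ with
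\[
\ep\leq e^{-\la k}\,,\qquad\sum_ip_i^a\leq(\|P\|+1)\,W\,.
\]
By~\eqref{Holder}, the entropy changes in total by at most $KWr^k$, where $K$ is uniform on bounded sets. Any two polynomials $P,Q\in\cN$ can be reached from their coefficientwise minimum by adding monomials whose norms sum to $\|P-Q\|$, so the claim follows.

Polynomials are dense in~$\cN$, and $G$ extends to a homeomorphism from $[0,\infty]$ onto $[0,s_\infty]$. The case $c=0$ of the claim therefore shows that $\Sigma$ extends to a continuous function $\cN\to[0,\infty]$. By continuity, condition~(i) and the claim remain valid on~$\cN$.

To check~(iii), let $\Sigma(P_0)<\infty$. The monotone function~$G^{-1}$ has a finite derivative almost everywhere, so we can choose $c>0$ such that it is differentiable at $G(\Sigma(P_0)+c)$. As $P\to P_0$, we then have
\[
\Sigma(P)-\Sigma(P_0)=O\big(|G(\Sigma(P)+c)-G(\Sigma(P_0)+c)|\big)=O(\|P-P_0\|)\,.
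\]

Hence Lemma~\ref{L.key} applies. Set $w_\la(\be):=\kappa(e^{\la\be})/(\la\be)$ for $\be\geq a$ and $w_\la(\be):=0$ for $\be<a$, so that $0\leq w_\la\leq1$. The change of variables $y=e^{\la\be}$ in~\eqref{keyformula} gives
\begin{equation}\label{lattice}
S_0(p)=\int_0^\infty w_\la\,C_p\db
\end{equation}
whenever $m_p=1$ and the energies of~$p$ are integer multiples of~$\la$.

\subsubsection*{Step 4: The formula holds for all distributions}

Let $w$ be a weak-$*$ limit in $L^\infty(0,\infty)$ of a subsequence of the weights~$w_\la$ with $\la=2^{-n}$. Then $0\leq w\leq1$, and $w=0$ on $(0,a)$. Call $p$ {\em dyadic} if $m_p=1$ and its energies are dyadic rationals. For such a distribution \eqref{lattice} holds for all large~$n$, and $C_p(\be)/\be$ is integrable by~\eqref{sigma}. Hence $S_0(p)=S_w(p)$.

Consider the dyadic distribution~$p$ with two states, of energies $0$ and~$2^{-k}$. Its heat capacity is $c(2^{-k}\be)$, with $c(x):=x^2/(4\cosh^2(x/2))$. By~\eqref{sigma} with $b=0$,
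\[
\int_0^\infty(1-w(\be))\,c(2^{-k}\be)\db=\ln2-S_0(p)\,.
\]
As $k\to\infty$, $p$ tends to~$u_2$, so the right hand side tends to zero by~(SK1). The integrand is nonnegative and $c$ has a positive lower bound on $[1,4]$. Therefore
\[
\lim_{k\to\infty}\int_{2^k}^{2^{k+2}}(1-w)\db=0\,,
\]
which gives~\eqref{adm}. Thus $w$ is admissible, and $S_w$ is continuous on each~$\cP_W$ by Step~1. Since dyadic distributions are dense in~$\cP_W$, we conclude that $S_0=S_w$. This proves that $S=G\circ S_w$, with the stated composition law.

\subsubsection*{Step 5: The scale and the weight are unique}

We first make a general observation. Suppose that $S_1$ and $S_2$ are nonnegative additive functions on~$\cP$, both equal to $\ln2$ at~$u_2$, and that $S_2=\Gamma\circ S_1$ for an increasing function~$\Gamma$ on $[0,\infty)$. Then $\Gamma$ fixes the multiples of $\ln2$, so $|S_1-S_2|\leq\ln2$. Applying this to tensor powers shows that $S_1=S_2$. Hence $S$ determines~$S_w$, and therefore also~$G$.

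To recover the weight, fix $\be_0>0$ and let $p^{n,\be_0}$ be the distribution with one state of energy~$0$ and $n\geq2$ states of energy $E=(\ln n)/\be_0$. Its partition function is $1+e^{-E(\be-\be_0)}$, so
\[
\frac{S_w(p^{n,\be_0})}{\ln n}=\int_0^\infty\frac{\be\,w(\be)}{\be_0}\,\frac{E\,d\be}{4\cosh^2(E(\be-\be_0)/2)}\,.
\]
The last factor is an approximate identity with exponential decay. At every Lebesgue point~$\be_0$ of~$w$, hence almost everywhere, we thus have
\begin{equation}\label{inversion}
w(\be_0)=\lim_{n\to\infty}\frac{S_w(p^{n,\be_0})}{\ln n}\,.
\end{equation}
This completes the proof of Theorem~\ref{T.main}.

\section{Proof of Theorem~\ref{T.main2}}
\label{S.proof2}

The example is built from the complex zeros of~$Z_p$, which are known in statistical mechanics as Fisher zeros (see~\cite{RVJN} for their role in the study of R\'enyi entropies). The proof has three steps.

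\subsubsection*{Step 1: Construction of the entropy}

Let $z_0:=\ln2+i\pi$. Take a closed disk~$D$ in the open right half-plane, centered at a real point~$\be_0$ and containing~$z_0$ in its interior; this is possible if $\be_0$ is large. Write $D\cap\RR=[b,B]$. Let $\chi\geq0$ be a smooth function, compactly supported in the interior of~$D$, with $\chi(z_0)>0$. Counting zeros with multiplicity, we define
\begin{equation}\label{Lambda}
\Lambda(p):=\sum_{Z_p(z)=0}\chi(z)=\frac1{2\pi}\int_D\ln|Z_p|\,\Delta\chi\,dA\,,
\end{equation}
where $dA$ is the area measure. This function is nonnegative, symmetric and additive, it satisfies~(SK2), and it vanishes on uniform distributions. It satisfies~(SK1) by Hurwitz's theorem, since $Z_p(z)$ is jointly continuous for $p\in\cP_W$ and $\re z>0$.

Let $u:=\ln Z_p$ on the positive real axis. The entire function
\[
f(z):=Z_p(z)\exp\big(-u(\be_0)-u'(\be_0)(z-\be_0)\big)
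\]
has the same zeros as~$Z_p$, and $f(\be_0)=1$. Since $|Z_p(z)|\leq Z_p(\re z)$, Taylor's formula gives
\[
\ln|f(z)|\leq B\int_b^Bu''(\be)\,d\be\leq\frac Bb\int_b^BC_p\db\qquad\text{for }z\in D\,.
\]
By Jensen's formula, there is then a constant $K_1>0$, independent of~$p$, such that
\[
\Lambda(p)\leq K_1\int_b^BC_p\db\,.
\]

Let $w_*$ be the admissible weight equal to $0$ on $(0,b)$, to $\frac12$ on $[b,B]$ and to $1$ on $(B,\infty)$, and set
\[
\tS:=S_{w_*}+\frac1{2K_1}\,\Lambda\,.
\]
By~\eqref{sigma}, $0\leq\tS(p)\leq\sigma_p(b)\leq\ln W$ on~$\cP_W$, and $\tS(u_W)=\ln W$. Hence $\tS$ is an additive group entropy.

\subsubsection*{Step 2: The H\"older estimate}

Fix a positive $a<\min(b,1)$ and let $\sum_ip_i^a\leq M$. We know that $S_{w_*}$ satisfies~\eqref{Holder}, so we only have to estimate the change in~$\Lambda$. By~\eqref{Mbounds} we may again assume that $\ep$ is small. Then, by~\eqref{newlevel}, the functions $Z_p$ and $Z_{p\oplus\ep}$ differ on~$D$ by at most $\delta:=K\ep^a$. Both are bounded on~$D$ by a constant depending on~$M$, and both are at least~$1$ at~$\be_0$.

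Let $Z$ be either of these functions, and let $D'$ be a smaller concentric open disk containing the support of~$\chi$. By Jensen's formula, the number of zeros~$z_j$ of~$Z$ in~$D'$ is at most some integer $n=n(M)\geq1$. Dividing $Z$ by the corresponding Blaschke product and applying Harnack's inequality, we find $c(M)>0$ such that $|Z(z)|\geq c(M)\prod_j|z-z_j|$ on the support of~$\chi$. By H\"older's inequality, the integral of $|Z|^{-1/n}$ over this set is bounded in terms of~$M$.

Since $\ln(1+x)\leq nx^{1/n}$ for $x\geq0$,
\[
\big|\ln|Z_{p\oplus\ep}|-\ln|Z_p|\big|\leq n\,\delta^{1/n}\big(|Z_p|^{-1/n}+|Z_{p\oplus\ep}|^{-1/n}\big)\,.
\]
Inserting this in~\eqref{Lambda} gives the estimate of the theorem with $\theta=a/n(M)$.

\subsubsection*{Step 3: The entropy is not a function of a Clausius integral}

Suppose that $\tS=G\circ S_w$. The observation in Step~5 of Section~\ref{S.proof} shows that $\tS=S_w$, so
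\[
\Lambda(p)=2K_1\int_0^\infty(w-w_*)\,C_p\db\,.
\]
Take the distribution with energies $0,E,E$, where $E>0$. Its heat capacity is $c(\be E)$, where now $c(x):=2x^2e^{-x}/(1+2e^{-x})^2$. In the sector $|\arg x|<\pi/4$ this function is holomorphic and $O(|x|^2e^{-\re x})$. The right hand side is therefore a real analytic function of $E\in(0,\infty)$.

On the other hand, the zeros of the partition function are $(\ln2+(2k+1)\pi i)/E$, with $k\in\mathbb Z$. So the left hand side is positive at $E=1$ and vanishes for all $E>(\ln2)/b$. This contradiction proves Theorem~\ref{T.main2}.

\section{The cases of Schur-concave and extremal entropies}
\label{S.remarks}

In this section we make two observations on the family of entropies given by Theorem~\ref{T.main}.

The first concerns the place of the known entropies in it. Integration by parts gives
\[
\ln Z_p(\al)=\ln m_p+\int_0^\infty\Big(1-\frac\al\be\Big)_+C_p(\be)\db\,.
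\]
The R\'enyi entropy of order $\al\neq1$ is $(\ln Z_p(\al)-\al\ln Z_p(1))/(1-\al)$, so it equals $S_{w_\al}$ with
\[
w_\al(\be):=\frac{(1-\al/\be)_+-\al\,(1-1/\be)_+}{1-\al}\,.
\]
This is the ramp described in the Introduction, and it restates the known relation between R\'enyi entropy and free energy~\cite{Baez}. The limiting cases are $w_1=\mathbf 1_{[1,\infty)}$ and $w_\infty=(1-1/\be)_+$. The weight $w_\al$ is admissible for $0<\al\leq\infty$.

Step~2 of Section~\ref{S.proof} does not use~\eqref{Holder}. Together with the representation of~\cite{MPST,RHT} quoted in the Introduction, it shows that every nonsaturating Schur-concave group entropy is of the form $G\circ S_w$, with $w=\int w_\al\,d\nu(\al)$ for a probability measure~$\nu$ on $[0,\infty]$. That result and Theorem~\ref{T.main} thus lead to the same formula~\eqref{Sw}, but neither contains the other. In one direction, $w$ is not admissible when the support of~$\nu$ contains~$0$. In the other, $p^{n,\be}$ moves towards the uniform distribution as $\be$ increases, so \eqref{inversion} shows that the weight of a Schur-concave entropy is nondecreasing outside a null set. For example,
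\[
\sigma_p(1)-\sigma_p(2)+\sigma_p(3)
\]
is the regular group entropy with weight $\mathbf 1_{[1,2)\cup[3,\infty)}$. It is not Schur-concave, so it is not an increasing function of any mixture of R\'enyi entropies.

The second observation is that Theorem~\ref{T.main} identifies the extremal regular entropies, as well as the inequalities between systems on which all regular group entropies agree.

\begin{proposition}
Let $\mathcal C$ be the convex set of additive regular group entropies with $S(u_2)=\ln2$.
\begin{enumerate}
\item[(a)] The extreme points of~$\mathcal C$ are the entropies $S_w$ whose admissible weight takes only the values $0$ and~$1$ almost everywhere. Every element of~$\mathcal C$ is an average of extreme points. Among the R\'enyi entropies of order $0<\al\leq\infty$, only Boltzmann--Gibbs is extreme.
\item[(b)] Let $p,q\in\cP$ with $m_p=m_q=1$. Then $S(p)\leq S(q)$ for every regular group entropy~$S$ if and only if $C_p(\be)\leq C_q(\be)$ for all $\be>0$.
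\end{enumerate}
\end{proposition}

\begin{proof}
By Theorem~\ref{T.main} and Step~5 of its proof, $w\mapsto S_w$ is an affine bijection from the admissible weights, modulo null sets, onto~$\mathcal C$. An indicator function is extreme among functions with values in $[0,1]$. Any other admissible weight is the midpoint of the two distinct admissible weights $w\pm\min(w,1-w)$. For $0<y<1$ the weight $\mathbf 1_{\{w>y\}}$ is admissible, because $1-\mathbf 1_{\{w>y\}}\leq(1-w)/(1-y)$, and Fubini's theorem gives
\[
S_w(p)=\int_0^1S_{\mathbf 1_{\{w>y\}}}(p)\,dy\,.
\]
For $0<\al\leq\infty$, the weight $w_\al$ is an indicator function only when $\al=1$. This proves~(a).

In~(b), the condition $C_p\leq C_q$ is sufficient by Theorem~\ref{T.main}. If it fails, then $C_p>C_q$ on some compact interval $J\subset(0,\infty)$ of positive length. The admissible weight $w=\mathbf 1_{J\cup[B,\infty)}$ then gives $S_w(p)>S_w(q)$ when $B$ is large.
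\end{proof}

\end{document}
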